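# Learning the Topology and Behavior of Threshold Systems with $\tilde\Theta(n^{4/3})$ Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Threshold dynamical systems are a standard model of contagion on networks. When both the graph and the thresholds are unknown, learning a system on $n$ vertices from random transitions takes $\Theta(n^2)$ examples, and proper learning is intractable unless NP = RP. We determine how many transitions are needed when the learner chooses the starting configurations. Up to polylogarithmic factors, the answer is $n^{4/3}$. We first prove that $\Omega(n^{4/3})$ queries are necessary, even for approximate prediction with unlimited computation. We then give a randomized polynomial-time algorithm that learns every threshold system exactly with $\tilde O(n^{4/3})$ queries. It uses the part of the graph that it already knows to hold many vertices near their thresholds at once. For graphs with at most $m$ edges, where $n\le m\le n^2$, the query complexity is $\tilde\Theta(n^{2/3}m^{1/3})$. If all queries must be submitted together, it is $\tilde\Theta(n^{3/2})$ for general graphs.

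## 1 Introduction

In a threshold system, a vertex becomes active when enough of its neighbors are active [12]. Such systems describe the adoption of opinions and the regulation of genes, among other processes. A system has a *topology* (its graph) and a *behavior* (its thresholds), and in applications both must usually be inferred from the dynamics.

Qiu et al. [15] studied this problem when the data are random transitions. They showed that $\Theta(n^2)$ examples are necessary and sufficient for constant error. They also showed that no efficient learner can output an accurate undirected threshold system unless NP = RP. The alternative is to experiment: set the states of the vertices and observe one step. Treating the vertices one at a time recovers the system efficiently, but on dense graphs it again takes about $n^2$ transitions. Since a transition reveals $n$ bits, counting alone leaves open that $O(n)$ well-chosen transitions suffice. In this work, we **determine the number of transitions needed, up to polylogarithmic factors**.

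**Problem description.** The learner knows only the vertex set. It submits configurations, called *queries*, and receives their successors. Queries may be chosen *adaptively* or submitted in one *batch*. We ask: (i) *How many queries does it take to learn both the topology and the behavior?* (ii) *Can an efficient algorithm attain this number?*

The difficulty is that a query says little about a vertex unless its number of active neighbors is close to its threshold. If the thresholds are spread over a range of length $\Theta(n)$, a random query is informative for only about $\sqrt n$ vertices. Partial knowledge of the graph helps. In a random graph, one can shift the neighbor counts of $s$ vertices by about $n/\sqrt s$ each. Aligning $s$ consecutive thresholds requires shifts of about $s$. This suggests that $s=n^{2/3}$ vertices can be examined at once, and hence that $n^2/n^{2/3}$ queries are needed. In an arbitrary graph, however, the counts may be strongly dependent, and the learner starts with no knowledge of them. **Our contributions are as follows.**

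1. **Lower bounds.** Adaptive learners need $\Omega(n^{4/3})$ queries, and batch learners need $\Omega(n^{3/2})$. Both bounds hold for undirected graphs, and even for improper PAC learning with constant error under one fixed distribution (Theorem 3.3).

2. **An efficient adaptive learner.** Our main result is a polynomial-time algorithm that learns any threshold system exactly with
$$\tilde O\Big(n+\big(\textstyle\sum_v d_v^3\big)^{1/3}\Big)$$
queries, where $d_v$ is the size of the closed neighborhood of $v$ (Theorem 6.3). It needs no information about the degrees or thresholds. The underlying fact is that learning $r$ vertices costs only about $r^{1/3}$ times as much as learning one.

3. **Tight bounds.** Together with a simple batch learner, these results give the following picture (Corollary 6.4).

| Data | Number of transitions | Efficient proper learner |
|---|---|---|
| Random examples, constant error [15] | $\Theta(n^2)$ | No, unless NP = RP |
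| Batch queries | $\tilde\Theta(n^{3/2})$ | Yes |
| Adaptive queries | $\tilde\Theta(n^{4/3})$ | Yes |
| Adaptive queries, at most $m$ edges ($n\le m\le n^2$) | $\tilde\Theta(n^{2/3}m^{1/3})$ | Yes |

**Related work.** Learning from passively observed dynamics is studied in [6, 14, 15]. Adiga et al. [1] infer interaction functions by queries when the graph is known. Chistikov et al. [5] learn a graph by intervening on majority dynamics. Angluin et al. [2] prove a $\Theta(n^2)$ bound for independent cascades under a different kind of query.

Learning a *single* threshold function by queries is a classical problem [19], also known as threshold group testing [7, 9, 13]. Our batch learner uses random tests of the kind used there, at a range of densities. Our adaptive learner borrows several tools: random and adaptive offsets from one-bit compressed sensing [3, 11], approximation of a matrix by a random half of its columns [8], rounding through a vertex of a polytope [4], and restricted invertibility [17].

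The closest work is that of Rosenkrantz et al. [16], who studied the present query problem and gave algorithms with polynomially many queries in both modes. To our knowledge, no subquadratic upper bound had been given for general threshold systems, and no lower bound of the form $n^{1+\Omega(1)}$ was known.

## 2 Preliminaries

### 2.1 Threshold Dynamical Systems

A threshold system on a set $V$ of $n$ vertices assigns to each vertex $v$ a set of *inputs* $N_v\subseteq V$ and an integer threshold $\tau_v\ge0$. In an *undirected* system, $N_v$ is the closed neighborhood of $v$ in an undirected graph. Our algorithms allow arbitrary sets $N_v$, so they also cover directed systems.

We identify a **configuration** with its set $U\subseteq V$ of active vertices. The **score** of $v$ is $d_v(U)=|N_v\cap U|$, and we write $d_v=|N_v|$. The interaction function is $f_v(U)=\mathbf 1[d_v(U)\ge\tau_v]$. The **successor** of $U$ is $\{v:f_v(U)=1\}$.

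**Constant vertices.** The successors of $\emptyset$ and $V$ show which functions $f_v$ are constant. For every other vertex, $1\le\tau_v\le d_v$, and $f_v$ determines both $N_v$ and $\tau_v$.

**Duality.** Complementing every query and every response simulates the *dual* system. It has the same inputs, and a nonconstant vertex has threshold $\bar\tau_v=d_v+1-\tau_v$.

### 2.2 The Learning Problem

**Learning setting.** To *learn* a nonconstant vertex is to find $N_v$ and $\tau_v$. An **exact learner** outputs a system with the same successor function as the target. The **query complexity** of a class is the least worst-case number of queries made by an exact learner that succeeds with probability at least $1/2$ on every system in the class. In the PAC setting, the **error** of a hypothesis under a distribution $\mathcal D$ is the probability that it gives the wrong successor for $U\sim\mathcal D$.

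**Conventions.** Let $L=C\log n$ for a sufficiently large absolute constant $C$. The notations $\tilde O$ and $\tilde\Theta$ hide powers of $L$. An event holds *with high probability* (w.h.p.) if it fails with probability at most $\mathrm{poly}(n)\,e^{-\Omega(L)}$. We use polynomially many such events, so all of them hold together with probability at least $1-1/n$. Algorithms are described with real arithmetic. The numerical inequalities have enough slack for polynomially many bits to suffice. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\preceq$ for the semidefinite order.

**Chain search.** Let $K$ be an ordered set disjoint from $U$, with $d_v(U)\le\tau_v\le d_v(U\cup K)$. Binary search finds the shortest prefix $K'$ of $K$ with $f_v(U\cup K')=1$ in $O(L)$ queries. Scores grow in steps of at most one, so $d_v(U\cup K')=\tau_v$.

Besides standard scalar probability inequalities, we use the following results.

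**Fact 2.1** ([18, Theorem 1.2]). *For symmetric $k\times k$ matrices $M_j$, independent uniform signs $\sigma_j$, and $t\ge0$,*
$$\Pr\Big[\lambda_{\max}\big(\textstyle\sum_j\sigma_jM_j\big)\ge t\Big]\le k\exp\Big(-t^2\big/\big(2\|\textstyle\sum_jM_j^2\|\big)\Big).$$

**Fact 2.2** ([17, Theorem 2], with $\epsilon=1/2$). *Given an orthogonal projection $\Pi$ of rank $\ell$ on $\mathbb R^k$, one can find in polynomial time a set $I$ of at least $\lfloor\ell/4\rfloor$ coordinates with $\Pi_{I,I}\succeq\frac{\ell}{4k}\mathrm{Id}$.*

**Fact 2.3** ([20, Theorem 4.4.5]). *There is a constant $C_1$ such that, for $r\le d$, a uniformly random $Z\in\{\pm1\}^{r\times d}$ has $\|Z\|\le C_1\sqrt d$ with probability at least $0.99$.*

## 3 Lower Bounds on the Number of Queries

We construct a family of systems in which every query has few possible responses.

**The hard family.** Let $1\le r\le d/2$ and $2d+r\le n$. There are $r$ *targets* $1,\dots,r$ and $d$ pairs of *sources* $u_j^+,u_j^-$. A matrix $Z\in\{\pm1\}^{r\times d}$ defines an undirected system $\mathcal S_Z$. Target $i$ is joined to $u_j^+$ if $Z_{ij}=1$, and to $u_j^-$ otherwise. There are no other edges. Target $i$ has threshold
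$$\tau_i=\lfloor d/4\rfloor+i\Delta,\qquad\text{where }\Delta=\lfloor d/(2r)\rfloor\ge d/(4r).$$
All other vertices are constant. The targets are nonconstant, so distinct matrices give distinct successor functions. Call $Z$ *regular* if $\|Z\|\le C_1\sqrt d$.

**Lemma 3.1.** *Fix any query.*

*(i) As $Z$ ranges over the regular matrices, the query has at most $2^{O(r^{2/3})}$ different responses.*

*(ii) For uniformly random $Z$, the response has entropy $O(\sqrt d)$.*

*Proof.* Let $x_i$ and $x_j^\pm$ be the states of the targets and sources in the query. Put $\bar x=\frac12\sum_j(x_j^++x_j^-)$ and $w_j=\frac12(x_j^+-x_j^-)$. The score of target $i$ is $x_i+\bar x+(Zw)_i$, and $\|w\|^2\le d/4$.

Let $M$ be the set of targets whose response differs from $\mathbf 1[x_i+\bar x\ge\tau_i]$. This set determines the response. Every $i\in M$ has $|(Zw)_i|\ge h_i$, where $h_i=|x_i+\bar x-\tau_i|$ does not depend on $Z$. Treating $x_i=0$ and $x_i=1$ separately and comparing with an integral gives, for all $\theta>0$,
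$$\sum_ie^{-\theta h_i^2}\le2\big(1+\sqrt{\pi/\theta}\,/\Delta\big).\tag{1}$$

(i) For regular $Z$ we have $\sum_{i\in M}h_i^2\le\|Zw\|^2\le C_1^2d^2$. The number of sets $M$ with this property is at most
$$e^{\theta C_1^2d^2}\prod_i\big(1+e^{-\theta h_i^2}\big).$$
By (1) with $\theta=r^{2/3}/d^2$, this is $e^{O(r^{2/3})}$.

(ii) Hoeffding's inequality gives $\Pr[i\in M]\le e^{-2h_i^2/d}$. A bit with mean $q$ has entropy at most $2\sqrt q$. Sum over $i$ and apply (1) with $\theta=1/d$. ∎

For the PAC setting, let $\mathcal D$ be the following distribution. Draw $q$ uniformly from $[0,1]$, activate each source independently with probability $q$, and leave the other vertices inactive. The next lemma is proved in the appendix.

**Lemma 3.2.** *There is a constant $\epsilon_0>0$ such that, for large $d$ and $r=\lfloor d/2\rfloor$, any hypothesis has error at most $\epsilon_0$ under $\mathcal D$ for at most $2^{0.82rd}$ of the systems $\mathcal S_Z$.*

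**Theorem 3.3.** *The adaptive query complexity of the hard family is $\Omega(d\,r^{1/3})$. Moreover, let $d=\lfloor n/3\rfloor$ and $r=\lfloor d/2\rfloor$. A learner that attains error at most $\epsilon_0$ under $\mathcal D$ with probability at least $1/2$ needs $\Omega(n^{4/3})$ queries if it is adaptive, and $\Omega(n^{3/2})$ if it is a batch learner. This holds for hypotheses of any form.*

*Proof.* Let the learner make $T$ queries, and let $Z$ be uniform. By averaging, we may fix the learner's coins. Its output is then a function of the sequence of responses.

For an adaptive learner, Lemma 3.1(i) shows that regular matrices produce at most $2^{O(Tr^{2/3})}$ sequences. By Fact 2.3, the learner succeeds on at least $0.49\cdot2^{rd}$ regular matrices. Each output is exactly correct for at most one matrix, so $T=\Omega(d\,r^{1/3})$. In the PAC setting each output serves at most $2^{0.82rd}$ matrices, which changes only the constant.

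For a batch learner, the sequence has entropy $O(T\sqrt d)$ by Lemma 3.1(ii). Apply Markov's inequality to the logarithm of the inverse probability of the sequence. It follows that, with probability at least $0.99$, the sequence lies in a fixed set of size $2^{O(T\sqrt d)}$. The same count gives $T=\Omega(r\sqrt d)$. ∎

**Remark.** A random example from $\mathcal D$ can be simulated by one query. The bounds therefore apply to the total number of examples and queries.

## 4 Learning with Batch Queries

A *query of density $q$* activates each vertex independently with probability $q$. Let $P_v(q)$ be the probability that $v$ responds with $1$. When this is bounded away from $0$ and $1$, the inputs of $v$ can be read off from correlations (proof in the appendix).

**Lemma 4.1.** *If $d_v\le d$ and $P_v(q)\in[1/4,3/4]$, then w.h.p. $v$ can be learned in polynomial time from $O(dL)$ queries of density $q$.*

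**Theorem 4.2.** *Given $d$ and $\kappa\ge1$, the following can be done w.h.p. in polynomial time with one batch of queries.*

*(i) Learn all vertices with $d_v\le d$, using $O(d^{3/2}L)$ queries.*

*(ii) Learn all vertices with $d_v\le d$ and $\tau_v\le\kappa$, using $O(d\sqrt\kappa\,L^2)$ queries.*

*Proof.* (i) Let $\theta=\pi/(2\lceil7\sqrt d\rceil)$, and consider the densities $q_i=\sin^2(i\theta)$ from $0$ to $1$. Bernoulli distributions with consecutive densities have Hellinger affinity $\cos\theta$. Their $d$-fold products are thus at total variation distance at most
$$\sqrt{1-\cos^{2d}\theta}\le\theta\sqrt d\le1/4.$$
Hence every nonconstant $v$ with $d_v\le d$ has $P_v(q_i)\in[3/8,5/8]$ for some $i$.

Make $O(dL)$ queries at each density. For each $v$, choose a density at which the observed frequency of $1$ lies in $[0.3,0.7]$. W.h.p. one exists, and Lemma 4.1 applies to it.

(ii) Suppose $d'/2<d_v\le d'$, and use the grid of part (i) for $d'$. By Chebyshev's inequality, $P_v(q_i)\le5/8$ implies $q_i<16\tau_v/d_v\le32\kappa/d'$. Thus $i=O(\sqrt\kappa)$. It suffices to use the first $O(\sqrt\kappa)$ densities of the grid for each power of two $d'\le2d$. ∎

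## 5 Learning with Adaptive Queries

In this section we learn a set $W$ of at most $r$ vertices whose thresholds are large and are comparable fractions of their degrees. Section 6 reduces the general case to this one.

Let $r,d\le n$ and $p\le1/8$ be given, and put $\kappa=\lceil r^{2/3}L^3\rceil$. Assume that every $v\in W$ satisfies
$$d_v\le d,\qquad\kappa\le\tau_v\le\tfrac45(d_v+1),\qquad p\le\tau_v/d_v\le64p.\tag{2}$$
We will spend $\tilde O(H)$ queries per vertex, where
$$H=L^{10}d/r^{2/3}.$$
Since $p\ge\kappa/(64d)$, we have
$$pH\ge L^{10}\qquad\text{and}\qquad d/\kappa\le H/L^{13}.\tag{3}$$

### 5.1 Reduction to a Doubling Stage

Give each vertex of $V$ an independent uniform label in $[0,1)$. For an interval $\Gamma$, let $V_\Gamma$ be the set of vertices with labels in $\Gamma$. W.h.p., for all $v\in W$ and all $\Gamma$,
$$\big|d_v(V_\Gamma)-d_v|\Gamma|\big|\le0.01\,d_v|\Gamma|+L.\tag{4}$$
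This follows from Chernoff bounds when the endpoints are multiples of $1/n$, and then for all intervals by monotonicity. We assume (4) from now on.

We show how to find $N_v\cap V_{[0,1/8)}$ for all $v\in W$. Eight runs, with the labels rotated by multiples of $1/8$, give all of $N_v$. One chain search then gives $\tau_v$.

**The background.** The sets $K_t=V_{[1/8,\,1/8+t]}$, for $0\le t\le7/8$, form a chain. We use them to adjust scores coarsely. By (2) and (4), $d_v(K_{7/8})\ge\tau_v$.

**The first inputs.** Let $\beta_0$ be the power of two in $[L^2/\kappa,2L^2/\kappa)$. For each $v$ separately, use chain search to find $t$ with $d_v(K_t)=\tau_v-1$. For $U\subseteq V_{[0,\beta_0)}$, the query $K_t\cup U$ tests whether $U$ meets $N_v$. Repeated binary search therefore finds each input in $V_{[0,\beta_0)}$ with $O(L)$ queries. By (3) and (4), there are at most $H$ such inputs.

**Stages.** For $\beta=\beta_0,2\beta_0,\dots,1/16$, put
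$$J=V_{[0,\beta)},\qquad J'=V_{[\beta,2\beta)},\qquad F=J\cup J'.$$
At the start of stage $\beta$, the indicator vector $b_v\in\{0,1\}^J$ of $N_v\cap J$ is known. The task is to find the indicator vector $a_v\in\{0,1\}^{J'}$ of $N_v\cap J'$. For $S\subseteq W$, let $B_S$ and $A_S$ be the matrices with rows $b_v$ and $a_v$, $v\in S$.

Since $\beta d_v\ge L^2$, inequality (4) gives
$$d_v(J)\ge1,\qquad d_v(J')\le2d_v(J),\qquad p\,d_v(F)\le\tfrac38d_v(J).\tag{5}$$
A *guess* for $v$ is a vector in $\{0,1\}^{J'}$. Its *errors* are the coordinates at which it differs from $a_v$.

### 5.2 An Efficient Learner for One Stage

We group the vertices into blocks whose members are near their thresholds under a common background. Within a block, vertices whose known rows are far from linearly dependent can be controlled and examined together. The unknown rows of the other vertices can then be predicted without any queries.

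**Step one: single vertices.** Known inputs allow us to measure scores exactly. The following lemma is proved in the appendix.

**Lemma 5.1.** *For any one $v\in W$, $O(HL^2)$ queries suffice (i) to find $d_v(J')$, and (ii) to find $a_v$ from a guess with at most $H$ errors.*

**Step two: blocks.** By Lemma 5.1(i), we may assume that $d_v(F)$ is known. Let $t_v$ be the least $t$ with
$$d_v(K_t)=\tau_v-\lfloor p\,d_v(F)\rfloor.$$
The right side is nonnegative by (2). By (5), we can activate exactly $\lfloor p\,d_v(F)\rfloor$ known inputs and find $t_v$ by chain search. By (2) and (4), $t_v\le2\tau_v/d_v\le128p$.

Sort $W$ by $t_v$, breaking ties in a fixed order, and give $v$ the *position* $\operatorname{rank}(v)+rt_v/p$. Let $s_0\ge1$ be the least power of two with $s_0H\ge d$. Then $s_0\le r^{2/3}$. For a power of two $s$ with $1\le s\le s_0$, an **$s$-block** is a nonempty set consisting of all vertices with positions in $[is,(i+1)s)$, for some integer $i$.

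Positions lie in $[1,129r]$ and differ by at least $1$. So there are $O(r/s)$ $s$-blocks, each with at most $s$ vertices. Within an $s$-block, the values $t_v$ differ by at most $ps/r$.

For an $s$-block $S$, let $t_S=\min_{v\in S}t_v$. Define the *gap* and the *offset* of $v\in S$ by
$$\gamma_v=\tau_v-d_v(K_{t_S}),\qquad\delta_v=\gamma_v-p\,d_v(F).$$
At scale $s$ we use the parameters
$$D=2pds/r+L^2,\qquad\mu=sL^2,\qquad\lambda=sH/L^2.$$
By (4), $|\delta_v|\le D$. By (3) and $s\le r^{2/3}$,
$$\mu\le\lambda,\qquad\frac s\lambda\le\frac p{L^8},\qquad\frac{\sqrt s\,D}{\lambda}\le\frac{2p}{L^8}+\frac p{L^6}\le\frac p{L^2}.\tag{6}$$

The next lemma says that an approximate linear relation among the known rows of a block also holds among its unknown rows.

**Lemma 5.2.** *W.h.p., every subset $S$ of every $s$-block satisfies*
$$A_SA_S^\top\preceq3B_SB_S^\top+\mu\,\mathrm{Id}.\tag{7}$$

*Proof.* Inequality (7) passes to principal submatrices, so it suffices to consider whole blocks. The numbers $t_v$, and hence the blocks, are determined by the set $F$ and the labels outside $F$. Condition on these. Each $j\in F$ then lies in $J$ or in $J'$ independently with probability $1/2$. Put $\sigma_j=1$ on $J'$ and $\sigma_j=-1$ on $J$.

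Let $c_j\in\{0,1\}^S$ be the columns of $B_S$ and $A_S$. Define
$$M=A_SA_S^\top+B_SB_S^\top+\mu\,\mathrm{Id},\qquad u_j=M^{-1/2}c_j.$$
Then $\|u_j\|^2\le s/\mu=L^{-2}$ and $\sum_ju_ju_j^\top\preceq\mathrm{Id}$. Hence $\|\sum_j(u_ju_j^\top)^2\|\le L^{-2}$.

By Fact 2.1, $\sum_j\sigma_ju_ju_j^\top\preceq\frac12\mathrm{Id}$ except with probability $se^{-L^2/8}$. This says that $A_SA_S^\top-B_SB_S^\top\preceq M/2$, which rearranges to (7). ∎

We assume (7) from now on.

**Step three: choosing the vertices to examine.** Call a subset $I$ of an $s$-block **steerable** if $B_IB_I^\top\succeq\lambda\,\mathrm{Id}$.

**Lemma 5.3.** *Given a subset $S$ of an $s$-block, one can find in polynomial time, without queries, a set $Q\subseteq S$ and a partition of $Q$ into $O(L^2)$ steerable sets with the following property. From $A_Q$ one can compute, for every $v\in S\setminus Q$, a guess with at most $sH/2$ errors.*

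*Proof.* Let $\tilde b_v$ be the rows of $[\,B_S\mid\sqrt\mu\,\mathrm{Id}\,]$, and put $\Lambda=sH/24$. Scan $S$ in any order. Add $v$ to $Q$ if the squared distance from $\tilde b_v$ to the span of the rows already chosen is at least $\Lambda$.

*Prediction.* If $v\notin Q$, the scan gives a vector $y$ supported on $Q\cup\{v\}$ with $y_v=1$ and $y^\top(B_SB_S^\top+\mu\,\mathrm{Id})y<\Lambda$. By (7),
$$\Big\|a_v+\sum_{w\in Q}y_wa_w\Big\|^2<3\Lambda=sH/8.$$
Round $-\sum_{w\in Q}y_wa_w$ to the nearest Boolean vector. Each error contributes at least $1/4$ to the left side, so there are at most $sH/2$ errors.

*Partition.* Let $Q'\subseteq Q$ have size $k\ge1$, and put $B=B_{Q'}$. A Gram determinant is the product of the successive squared distances, and omitting rows can only increase these distances. Hence $\det(BB^\top+\mu\,\mathrm{Id})\ge\Lambda^k$.

Every eigenvalue of this matrix is at most $n^2+\mu\le n^2\Lambda$. If exactly $\ell$ of them are at least $\Lambda/2$, then
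$$\Lambda^k\le(n^2\Lambda)^\ell(\Lambda/2)^{k-\ell},$$
so $\ell\ge k/L$. Let $\Pi$ be the projection onto the corresponding eigenvectors. Since $\mu\le\Lambda/4$, we have $BB^\top\succeq(\Lambda/4)\Pi$.

If $\ell\ge4$, Fact 2.2 gives $I\subseteq Q'$ with $|I|\ge\ell/8$ and
$$B_IB_I^\top\succeq\frac{\Lambda}{16L}\mathrm{Id}\succeq\lambda\,\mathrm{Id}.$$
If $\ell<4$, take any single $v\in Q'$, which has $\|b_v\|^2\ge\Lambda-\mu\ge\lambda$. In both cases we obtain a steerable set of size at least $k/(8L)$. Removing such sets repeatedly exhausts $Q$ in $O(L^2)$ steps. ∎

The offsets of the chosen vertices can be measured. If $v$ lies in a steerable set, then $d_v(J)\ge\lambda$. By (6), $|\delta_v|\le p\lambda/2\le p\,d_v(F)/2$. Together with (5), this gives $0<\gamma_v\le d_v(J)$. Binary search on the number of active known inputs, with background $K_{t_S}$, finds $\gamma_v$ and hence $\delta_v$.

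**Step four: examining a steerable set.** This is the step in which vertices share queries. We activate a random subset of $J'$ and use $J$ to cancel both the offsets and the predicted part of each score. The responses then measure the errors of the guesses.

Cancelling all offsets at once may be impossible with states in $[0,1]$. We therefore give each correction a random sign. This keeps the states in range, and each vertex receives the right correction in half of the queries.

**Lemma 5.4.** *Let $I$ be a steerable subset of an $s$-block $S$, with $|I|\le k\le s$ and known offsets. Suppose every $v\in I$ has a guess $\hat a_v$ with at most $kH$ errors. Then w.h.p., using $O(kHL^4)$ queries and polynomial time, one can find guesses with at most $kH/2$ errors for all $v\in I$.*

*Proof.* Write $A=A_I$, $B=B_I$ and $G=BB^\top$. For $j\in J$, let $c_j$ be column $j$ of $B$, and put $w_j=G^{-1}c_j$. By (6) and (7), $AA^\top\preceq4G$. Therefore
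$$\sum_{j\in J}c_jw_j^\top=\mathrm{Id},\qquad\|w_j\|\le\frac{\sqrt k}\lambda,\qquad\|A^\top w_j\|^2\le4c_j^\top G^{-1}c_j\le\frac{4k}\lambda.\tag{8}$$

*Adjusting the guesses.* Find a matrix $X\in[0,1]^{I\times J'}$, with rows $X_v$, such that
$$\|X_v-\hat a_v\|^2\le2kH\quad(v\in I),\qquad\|X^\top w_j\|^2\le8k/\lambda\quad(j\in J).$$
These constraints are convex, and $A$ satisfies them with a factor of two to spare. The feasible set thus contains a ball of inverse polynomial radius, and the ellipsoid method finds $X$ in polynomial time. The unknown residual $e_v=a_v-X_v$ has entries in $[-1,1]$ and satisfies $\|e_v\|^2\le6kH$.

*One query.* Put $R=L\sqrt{pkH}$ and $\eta=L\sqrt k$. Draw the following independently:

- $z\in\{0,1\}^{J'}$ with independent entries of mean $p$, and put $\zeta=z-p\mathbf 1$;
- a uniform sign vector $\sigma\in\{\pm1\}^I$;
- a uniform vector $\xi\in[-R,R]^I$.

Let $\sigma\delta$ denote the entrywise product, and define $y\in\mathbb R^J$ by
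$$y_j=p+\langle w_j,\ \sigma\delta+\xi-X\zeta\rangle.$$

We claim that $y\in[0,2p]^J$ w.h.p. By (3), $\sqrt kR/\lambda\le pL^3/\sqrt{pH}\le p/L^2$. Together with (6) and (8), this gives $\|w_j\|(D+R)\le2p/L^2$. Hoeffding's inequality then shows that $|\langle w_j,\sigma\delta+\xi\rangle|\le p/2$ w.h.p.

The remaining term $\langle X^\top w_j,\zeta\rangle$ is a sum of independent centered variables. Its variance is at most $8pk/\lambda\le8p^2/L^8$. Each summand has absolute value at most $\sqrt k\|w_j\|\le k/\lambda\le p/L^8$. By Bernstein's inequality, this term also has absolute value at most $p/2$ w.h.p. The claim follows.

Next, find a vertex of the polytope $\{y'\in[0,1]^J:By'=By\}$. It has at most $k$ fractional coordinates. Round these independently, preserving their means, to obtain $x\in\{0,1\}^J$. By Hoeffding's inequality, w.h.p.
$$|\langle b_v,x-y\rangle|\le\eta\qquad\text{for all }v\in I.$$
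Say that the query *fails* if this bound is violated or if $y\notin[0,1]^J$. In the latter case take $x=0$.

Submit the configuration that equals $x$ on $J$ and $z$ on $J'$, and whose other active vertices are $K_{t_S}$. By the first identity in (8), $By=pB\mathbf 1+\sigma\delta+\xi-X\zeta$. The score of $v$ minus its threshold is therefore
$$\langle b_v,x\rangle+\langle a_v,z\rangle-\gamma_v=(\sigma_v-1)\delta_v+\xi_v+\langle e_v,\zeta\rangle+\langle b_v,x-y\rangle.\tag{9}$$

*The mean response.* Fix $v$, and let $o_v\in\{0,1\}$ be its response. Define
$$Y=2R\,\mathbf 1[\sigma_v=1]\,(2o_v-1),\qquad Y^\circ=2R\,\mathbf 1[\sigma_v=1]\,\operatorname{sign}\big(\xi_v+\langle e_v,\zeta\rangle\big).$$
Since $\xi_v$ is uniform, $\mathbb E[Y^\circ\mid\zeta]$ equals $\langle e_v,\zeta\rangle$ truncated to $[-R,R]$.

By (9), $Y\ne Y^\circ$ only if the query fails or $|\xi_v+\langle e_v,\zeta\rangle|\le\eta$. Given $\zeta$, the latter event has probability at most $\eta/R$. So the function $\psi(\zeta)=\mathbb E[Y\mid\zeta]-\langle e_v,\zeta\rangle$ satisfies
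$$|\psi(\zeta)|\le4\eta+4R\Pr[\text{failure}\mid\zeta]+n\,\mathbf 1\big[|\langle e_v,\zeta\rangle|>R\big].$$
The variance of $\langle e_v,\zeta\rangle$ is at most $6R^2/L^2$, and $R\ge L^6$. By Bernstein's inequality, $|\langle e_v,\zeta\rangle|\le R$ w.h.p. Since also $R\le L^6\sqrt n$, the last two terms together have root mean square at most $1$. Hence $\mathbb E[\psi^2]\le25\eta^2$.

*Decoding.* For $j\in J'$, the statistic $Y\zeta_j/(p(1-p))$ has mean $e_{vj}+\rho_j$, where $\rho_j=\mathbb E[\psi\zeta_j]/(p(1-p))$. The functions $\zeta_j/\sqrt{p(1-p)}$ are orthonormal. Bessel's inequality and (3) give
$$\sum_{j\in J'}\rho_j^2\le\frac{25\eta^2}{p(1-p)}\le\frac{30kH}{L^8}.$$
Both the second moment and the absolute value of the statistic are $O(R^2/p)=O(kHL^2)$. Average it over $\lceil kHL^4\rceil$ independent queries. By Bernstein's inequality, w.h.p. the average $\hat e_{vj}$ is within $1/4$ of its mean for all $v$ and $j$.

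Round $X_v+\hat e_v$ to the nearest Boolean vector. An error at $j$ requires $|\rho_j|\ge1/4$. So there are at most $480kH/L^8\le kH/2$ errors. ∎

The four steps combine as follows. A vertex is *finished* once $a_v$ is known.

> **Algorithm 1: One doubling stage**
>
> 1. Find $d_v(F)$ and $t_v$ for all $v\in W$. Give every vertex the guess $0$.
> 2. For $s=s_0,s_0/2,\dots,1$, and for each $s$-block:
>    - (a) Apply Lemma 5.3 to the unfinished vertices of the block. Measure the offsets on the resulting set $Q$.
>    - (b) For each steerable part $I$ and each $k=s,s/2,\dots,2$, split $I$ into $\lceil|I|/k\rceil$ groups of size at most $k$. Apply Lemma 5.4 to each group.
>    - (c) Finish each vertex of $Q$ by Lemma 5.1(ii).
>    - (d) Compute new guesses for the other unfinished vertices of the block by Lemma 5.3.
> 3. Finish all remaining vertices by Lemma 5.1(ii).

**Correctness.** At the start of scale $s$, every unfinished vertex has a guess with at most $sH$ errors. This holds initially because $s_0H\ge d$. Subsets of steerable sets are steerable, so step (b) halves the error bound on $Q$ until it reaches $H$. Step (c) then finds $A_Q$, and step (d) restores the invariant for scale $s/2$. After the last scale, all remaining guesses have at most $H$ errors.

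**Number of queries.** For one $s$-block, step (b) uses
$$\sum_I\sum_kO\big((|I|+k)HL^4\big)=O(sHL^6)$$
queries, since there are $O(L^2)$ parts of total size at most $s$. Each of the $O(L)$ scales has $O(r/s)$ blocks, so step (b) costs $O(rHL^7)$ per stage. All other steps together cost $O(rHL^2)$. There are $O(L)$ stages, and $rH=L^{10}d\,r^{1/3}$. We have proved the following.

**Theorem 5.5.** *A set of at most $r$ vertices satisfying (2) can be learned w.h.p. in polynomial time with $\tilde O(d\,r^{1/3})$ adaptive queries.*

## 6 Tight Bounds on the Query Complexity

To remove assumption (2), we first estimate thresholds and degrees. This is a standard task in group testing [10], and a proof is included in the appendix.

**Lemma 6.1.** *For any nonconstant vertex $v$, w.h.p. $O(L^2)$ queries give estimates of $\tau_v$ and $\bar\tau_v$ that are correct within a factor of two.*

**Theorem 6.2.** *Given $r$ vertices and a bound $d\le n$ on their numbers of inputs, one can learn all of them w.h.p. in polynomial time with $\tilde O\big(d\cdot\min\{r^{1/3},d^{1/2}\}\big)$ adaptive queries.*

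*Proof.* If $r>d^{3/2}$, use Theorem 4.2(i). Otherwise $r\le d\,r^{1/3}$, so we can afford to apply Lemma 6.1 to each nonconstant vertex among the given ones. Let $\hat\tau$ and $\hat\tau'$ be the estimates of $\tau_v$ and $\bar\tau_v$. Vertices with $\hat\tau>\hat\tau'$ are handled separately in the dual system, so assume $\hat\tau\le\hat\tau'$. Then $\tau_v\le4\bar\tau_v$, that is, $\tau_v\le\frac45(d_v+1)$.

Let $\kappa$ be as in Section 5. Vertices with $\hat\tau\le2\kappa$ have $\tau_v\le4\kappa$. Theorem 4.2(ii) learns all of them with $\tilde O(d\sqrt\kappa)=\tilde O(d\,r^{1/3})$ queries.

Every other vertex has $\tau_v\ge\kappa$. The ratio $\hat q=\hat\tau/(\hat\tau+\hat\tau')$ is at most $1/2$ and is within a factor of four of $\tau_v/(d_v+1)$. Let $p$ be the largest power of two not exceeding $\hat q/4$. Then $p\le1/8$ and $p\le\tau_v/d_v\le64p$. The values of $p$ split these vertices into $O(L)$ classes, each satisfying (2). Apply Theorem 5.5 to each class. ∎

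We now obtain the main result.

**Theorem 6.3.** *There is a randomized polynomial-time algorithm that, with probability at least $1-1/n$, learns any threshold system exactly using*
$$\tilde O\Big(n+\big(\textstyle\sum_vd_v^3\big)^{1/3}\Big)$$
*adaptive queries. If the target is undirected, so is the output, and its edges are exactly the true edges that have a nonconstant endpoint.*

*Proof.* Identify the constant vertices. For all others, estimate $d_v+1=\tau_v+\bar\tau_v$ by Lemma 6.1, using $\tilde O(n)$ queries in total. Let class $i$ consist of the $r_i$ vertices whose estimates lie in $[2^i,2^{i+1})$. These vertices have $2^{i-2}\le d_v\le2^{i+2}$. Theorem 6.2 learns the class with $\tilde O(2^ir_i^{1/3})$ queries, and $2^ir_i^{1/3}\le4(\sum_vd_v^3)^{1/3}$. There are $O(L)$ classes.

For an undirected target, join each nonconstant $v$ to every vertex of $N_v\setminus\{v\}$. By symmetry of the true graph, the closed neighborhood of each such $v$ is then exactly $N_v$. Give the constant vertices threshold $0$ or $n+1$, as appropriate. ∎

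Edges between two constant vertices do not affect the dynamics, so no learner can recover them.

**Corollary 6.4.** *For undirected threshold systems on $n$ vertices, the query complexity is:*

*(i) $\tilde\Theta(n^{4/3})$ with adaptive queries;*

*(ii) $\tilde\Theta(n^{2/3}m^{1/3})$ with adaptive queries, if there are at most $m$ edges and $n\le m\le n^2$;*

*(iii) $\tilde\Theta(n^{3/2})$ with batch queries.*

*Each upper bound is attained in polynomial time.*

*Proof.* For (ii), use $\sum_vd_v^3\le n^2(2m+n)$ in Theorem 6.3, and stop the algorithm if it exceeds the resulting bound. For the lower bound, apply Theorem 3.3 with $d=\lfloor n/3\rfloor$ and $r=\min\{\lfloor m/d\rfloor,\lfloor d/2\rfloor\}$. The hard family then has $rd\le m$ edges. Part (i) is the case $m=n^2$. Part (iii) follows from Theorems 3.3 and 4.2(i). ∎

**Remark.** An exact learner is a PAC learner under every distribution. By Theorem 3.3, parts (i) and (iii) therefore also give the complexity of PAC learning with queries, proper or improper, for every error $\epsilon\le\epsilon_0$.

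## 7 Conclusion and Future Work

We showed that $\tilde\Theta(n^{4/3})$ adaptive queries are necessary and sufficient to learn the topology and behavior of a threshold system, and that this number can be attained in polynomial time. Without adaptivity, the exponent is $3/2$.

Several questions remain. The polylogarithmic factors in our adaptive algorithm are large, and we have not tried to optimize them. For undirected graphs of maximum degree $d\le n/3$, our results give $\Omega(d^{4/3})$ and $\tilde O(\min\{d^{3/2},d\,n^{1/3}\})$, which differ when $d$ is much smaller than $n$. We also do not know whether a deterministic learner can attain the exponent $4/3$.

## Appendix: Additional Material for Sections 3–6

### A.1 Notation Used in Section 5

| Symbol | Meaning |
|---|---|
| $W$, $r$, $d$ | Vertices being learned, a bound on their number, and a bound on $d_v$ |
| $H$ | Query budget per vertex, up to powers of $L$ |
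| $J$, $J'$, $F$ | Known columns, columns to be learned, and their union |
| $b_v$, $a_v$ | Inputs of $v$ in $J$ and in $J'$ |
| $K_t$ | Background configuration |
| $\gamma_v$, $\delta_v$, $D$ | Gap, offset, and bound on the offsets in a block |
| $\mu$, $\lambda$ | Additive term in (7), and eigenvalue bound for steerable sets |

### A.2 Proof of Lemma 3.2

Suppose $Z$ and $Z'$ differ in at least $rd/4$ entries. For a configuration drawn from $\mathcal D$, let $N$ be the number of targets on which $\mathcal S_Z$ and $\mathcal S_{Z'}$ disagree. We show that $\Pr[N>0]=\Omega(1)$.

*First moment.* At least $r/8$ rows differ in at least $d/8$ entries. Fix such a row $i$, and let it differ in $k$ entries. Since $\tau_i/d\in[1/4,3/4]$, with probability $2/\sqrt d$ we have $|dq-\tau_i|\le\sqrt d$. In that case $q\in[1/5,4/5]$.

Given such a $q$, the two scores are $S_0+S_1$ and $S_0+S_2$. Here $S_0\sim\mathrm{Bin}(d-k,q)$ and $S_1,S_2\sim\mathrm{Bin}(k,q)$ are independent. By Chebyshev's inequality and the Berry–Esseen theorem, with probability $\Omega(1)$ we have
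$$|S_0-(d-k)q|\le\sqrt d,\qquad S_1\ge kq+2\sqrt d,\qquad S_2<kq-2\sqrt d.$$
The systems then disagree at $i$. Hence $\mathbb E[N]=\Omega(r/\sqrt d)=\Omega(\sqrt d)$.

*Second moment.* Given any $q$, both scores of any target $i$ have distribution $\mathrm{Bin}(d,q)$. By Hoeffding's inequality, the systems disagree at $i$ with probability at most $2e^{-2(\tau_i-dq)^2/d}$. Minkowski's inequality gives
$$\mathbb E[N^2\mid q]^{1/2}\le\sqrt2\sum_ie^{-(\tau_i-dq)^2/d}=O(\sqrt d).$$

It follows that $\Pr[N>0]\ge\mathbb E[N]^2/\mathbb E[N^2]\ge3\epsilon_0$ for some constant $\epsilon_0>0$. Two systems within error $\epsilon_0$ of the same hypothesis disagree with probability at most $2\epsilon_0$. Their matrices must therefore differ in fewer than $rd/4$ entries. A Hamming ball of radius $rd/4$ contains at most $2^{0.82rd}$ matrices. ∎

### A.3 Proof of Lemma 4.1

Let $x$ be a query of density $q$. Put $f=f_v(x)$ and $\chi_j=(x_j-q)/\sqrt{q(1-q)}$. Then $\mathbb E[f\chi_j]=0$ for $j\notin N_v$. For $j\in N_v$, this expectation equals
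$$\alpha=\sqrt{q(1-q)}\,\Pr[\mathrm{Bin}(d_v-1,q)=\tau_v-1].$$

We first show that $\alpha\ge c/\sqrt d$ for an absolute constant $c>0$. Let $Y=d_v^{-1/2}\sum_{j\in N_v}\chi_j$, and let $(f',Y')$ be an independent copy of $(f,Y)$. Since $f$ is a nondecreasing function of $Y$,
$$\alpha\sqrt{d_v}=\operatorname{Cov}(f,Y)=\tfrac12\,\mathbb E\big[|Y-Y'|\,\mathbf 1[f\ne f']\big].$$
The hypothesis gives $\Pr[f\ne f']\ge3/8$.

Put $\omega=\sqrt{d_vq(1-q)}$. The standardized binomial $Y$ lies on a lattice of spacing $1/\omega$, and its atoms have mass $O(1/\omega)$. Therefore $\Pr[0<|Y-Y'|\le t]=O(t)$ for all $t>0$. Choose a constant $t$ for which this is at most $1/8$. Then $\alpha\sqrt{d_v}\ge t/8$, as required.

*Finding the inputs.* Since $P_v(q)\in[1/4,3/4]$, both $q$ and $1-q$ are at least $1/(4d)$. So $f\chi_j$ has absolute value $O(\sqrt d)$ and second moment at most $1$. By Bernstein's inequality, w.h.p. $O(dL)$ queries estimate every $\mathbb E[f\chi_j]$ within $c/(3\sqrt d)$. The inputs are exactly the vertices whose estimates exceed $c/(2\sqrt d)$.

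*Finding the threshold.* Markov's inequality gives $qd_v/\tau_v\ge P_v(q)\ge1/4$. Hence
$$\Pr[\mathrm{Bin}(d_v,q)=\tau_v]=\frac{qd_v}{\tau_v}\Pr[\mathrm{Bin}(d_v-1,q)=\tau_v-1]\ge\frac\alpha4.$$
W.h.p. some query has score exactly $\tau_v$. So $\tau_v$ is the least score among the queries to which $v$ responds with $1$. ∎

### A.4 Proof of Lemma 5.1

Put $g=\min\{d_v(J),\kappa\}$, so that $1\le g\le\tau_v$. Activate $g$ known inputs and use chain search to find $t$ with $d_v(K_t)=\tau_v-g$.

For $U\subseteq J'$ and $0\le i\le g$, consider the query consisting of $K_t$, $U$, and $i$ known inputs. Vertex $v$ responds with $1$ exactly when $d_v(U)\ge g-i$. Binary search on $i$ therefore finds $\min\{d_v(U),g\}$ with $O(L)$ queries.

(i) Order $J'$. Repeatedly cut off its shortest prefix of score $g$, found by binary search with $i=0$, until the remainder has score less than $g$. By (3) and (5), the number of pieces is at most
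$$d_v(J')/g+1\le\max\{2,d/\kappa\}+1=O(H).$$
Measuring the remainder gives $d_v(J')$.

(ii) The score of any subset of a piece can be measured exactly with $O(L)$ queries. Let $P\subseteq J'$ be the support of the guess. For a subset $U$ of a piece, the number of errors in $U$ is
$$d_v(U\setminus P)+|U\cap P|-d_v(U\cap P),$$
so it can also be measured with $O(L)$ queries. Measure it for every piece, and recursively halve each set that contains an error. This locates all errors with $O(HL)$ measurements. ∎

### A.5 Proof of Lemma 6.1

Use chain search to find a set $U$ with $d_v(U)=\tau_v$. If each element of $U$ is kept independently with probability $e^{-1/k}$, then $v$ responds with $1$ with probability $e^{-\tau_v/k}$.

For each power of two $k$ with $1\le k\le2n$, estimate this probability within $0.01$ using $O(L)$ queries. Output the least $k$ whose estimate is at least $0.35$. W.h.p. every $k\ge\tau_v$ passes this test, and every $k\le\tau_v/2$ fails it. Hence the output lies between $\tau_v/2$ and $2\tau_v$. The same procedure in the dual system estimates $\bar\tau_v$. ∎
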